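\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On the shatter function of semialgebraic ranges\\ with respect to convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ convex sets in the plane and a fixed semialgebraic family of ranges with $t$ real parameters. Each range selects the sets that it contains or, in a second version, the sets that it meets. If the sets are points, Warren's theorem shows that $O(n^t)$ subfamilies are selected. If they are arbitrary, halfplanes may already select all $2^n$.

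We prove that if no point lies in more than $\lambda\le n$ of the sets, then at most
\[
2^{O(\lambda)}\,(n/\lambda)^t\,\log^{O(1)}(2n/\lambda)
\]
subfamilies are selected. The constants depend only on the family of ranges, and the convex sets may be arbitrarily complicated. In general the bound is tight up to the logarithmic factor and the constant in $2^{O(\lambda)}$. It implies that the VC-dimension is $O(\lambda)$. For pairwise disjoint path-connected sets we show that the VC-dimension is still bounded, but that the exponent cannot be bounded in terms of $t$. For pairwise disjoint convex sets we also obtain, up to an arbitrarily small loss in the exponent, the Zarankiewicz bound that Fox, Pach, Sheffer, Suk and Zahl proved for points. We apply the results to hitting sets and to approximate range counting.
\end{abstract}

\section{Introduction}

Many results on geometric hypergraphs start from one counting statement: a semialgebraic family of ranges with $t$ parameters cuts only $O(n^t)$ different subsets out of $n$ points. That the bound is polynomial gives small $\eps$-nets. The value of the exponent governs the bounds on discrepancy, $\eps$-approximations and incidences. The statement remains true when the points are replaced by objects with a bounded algebraic description.

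A convex set need not have such a description. Grelier, Ilchi, Miltzow and Smorodinsky~\cite{GIMS} asked what happens when the vertices of the hypergraph are arbitrary convex sets and the ranges are halfspaces. They found that the VC-dimension is unbounded in the plane, that it drops to $3$ when the sets are pairwise disjoint, and that disjointness does not help in $\R^3$.

We show that their positive result is an instance of a general phenomenon. In the plane, convex sets with bounded overlap satisfy the counting statement for \emph{every} semialgebraic family of ranges, with the same exponent $t$, up to a polylogarithmic factor.

The usual proof is not available in this setting. It counts the cells of an arrangement in the parameter space $\R^t$, with one hypersurface for each object. For convex sets these hypersurfaces are not algebraic, and the number of cells is not bounded by any function of $n$. For example, a point moving along a parabola can enter and leave one convex polygon arbitrarily often. Our proof partitions the parameter space first, and then shows that this particular partition cannot tell most of the convex sets from polygons with $16$ vertices.

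\paragraph*{Preliminaries and Previous Work}
A \emph{range family with $t$ parameters and complexity $s$} is a set $R\subseteq\R^t\times\R^2$ defined by a Boolean combination of sign conditions on at most $s$ real polynomials of degree at most $s$. Here $t\ge1$. Its \emph{ranges} are the sets
\[
R_a=\{p\in\R^2 \mid (a,p)\in R\},\qquad a\in\R^t .
\]
Halfplanes and unit circles are examples with $t=2$, disks have $t=3$, and triangles have $t=6$. The placements of a semialgebraic robot with $t$ degrees of freedom are another example. Ranges need not be convex, connected or closed.

Let $\C$ be a finite family of nonempty subsets of the plane. Its \emph{ply} is the largest number of members with a common point, so that ply $1$ means pairwise disjoint. The \emph{intersection hypergraph} and the \emph{containment hypergraph} of $\C$ both have vertex set $\C$. Their hyperedges are, respectively, the subfamilies
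\[
\{C\in\C \mid C\cap R_a\neq\emptyset\}\qquad\text{and}\qquad\{C\in\C \mid C\subseteq R_a\},\qquad a\in\R^t .
\]
A set lies in $R_a$ exactly when it misses the complement of $R_a$, and the complement of $R$ is a range family with the same $t$ and $s$. It therefore suffices to prove upper bounds on the number of hyperedges and on the VC-dimension for intersection hypergraphs. Logarithms are to base $2$. Implicit constants may always depend on $t$ and $s$.

The closest earlier work is~\cite{GIMS}, which treats the containment hypergraph for halfspaces. Other bounds for objects of unrestricted shape assume that boundaries cross a bounded number of times. Examples are the results on pseudo-disks of Buzaglo, Pinchasi and Rote~\cite{BPRote} and of Aronov, Donakonda, Ezra and Pinchasi~\cite{ADEP}, and the results on two families of curves of Hunter, Milojevi\'c, Sudakov and Tomon~\cite{HMST}. These arguments are topological and do not involve the number of parameters. We are not aware of an earlier bound with exponent $t$ for general range families and disjoint convex sets.

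\paragraph*{VC-dimension and shatter functions}
\begin{definition}[Shatter function]
Let $H=(V,\E)$ be a hypergraph. Its \emph{shatter function} $\pi_H(k)$ is the maximum of $|\{X\cap S\mid S\in\E\}|$ over all $X\subseteq V$ with $|X|\le k$. A set $X$ is \emph{shattered} if all its subsets have the form $X\cap S$ with $S\in\E$. The \emph{VC-dimension} of $H$ is the largest size of a shattered set.
\end{definition}

The bound $O(n^t)$ for points comes from the following theorem of Warren~\cite{Warren}, in the form given by Pollack and Roy~\cite{PR}.

\begin{theorem}[Sign patterns]\label{thm:warren}
Classify the points of $\R^k$ by the signs of $m\ge1$ polynomials of degree at most $s$. The classes have $O(m^k)$ connected components in total, where the constant depends on $k$ and $s$.
\end{theorem}

\paragraph*{Results}
Our main theorem extends this bound to convex sets.

\begin{theorem}\label{thm:main}
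For all $t$ and $s$ there is a constant $K$ such that the following holds. Let $\C$ be a family of $n$ convex sets in the plane of ply at most $\lambda$, where $1\le\lambda\le n$. For every range family with $t$ parameters and complexity $s$, the intersection hypergraph and the containment hypergraph of $\C$ have at most
\[
2^{K\lambda}\,(n/\lambda)^t\,\log^K(2n/\lambda)
\]
hyperedges and VC-dimension at most $K\lambda$.
\end{theorem}

In particular, $n$ pairwise disjoint convex sets give $O(n^t\log^K (2n))$ hyperedges. Both the exponential dependence on $\lambda$ and the exponent $t$ are needed.

\begin{theorem}\label{thm:lower}
For every $t$ there is a range family with $t$ parameters such that, for all integers $\lambda\ge1$ and $q\ge t$, some family of $n=q\lambda$ convex sets in the plane of ply at most $\lambda$ has an intersection hypergraph with at least $(2t)^{-t}\,2^{t\lambda}(n/\lambda)^t$ hyperedges.
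\end{theorem}

The next theorem separates the roles of the two hypotheses. Disjointness and connectivity bound the VC-dimension, but they do not give the exponent.

\begin{theorem}\label{thm:connected}
For pairwise disjoint path-connected sets in the plane, the VC-dimension of both hypergraphs is bounded in terms of $t$ and $s$. However, for every $k$ there is a range family with one parameter such that, for every $q$, some $kq$ pairwise disjoint polygonal curves have an intersection hypergraph with at least $q^k$ hyperedges.
\end{theorem}

Finally, we count intersecting pairs. For a finite set $A\subset\R^t$, the \emph{intersection graph} of $\C$ and $A$ is the bipartite graph in which $C\in\C$ is adjacent to $a\in A$ if $C$ meets $R_a$.

\begin{theorem}\label{thm:zar}
Fix a range family with $t$ parameters, an integer $u\ge2$ and $\eps>0$. Let $\C$ consist of $n$ pairwise disjoint convex sets in the plane, and let $|A|=m$. If the intersection graph of $\C$ and $A$ contains no $K_{u,u}$, then its number of edges is
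\[
O\Big(n^{\frac{t}{2t-1}}\,m^{\frac{2t-2}{2t-1}+\eps}+n+m\Big).
\]
\end{theorem}

When $\C$ consists of points, this is the bound of Fox, Pach, Sheffer, Suk and Zahl~\cite{FPSSZ}, who need no $\eps$ for $t=2$. Their theorem gives a weaker bound for segments, which have four parameters, and it does not apply to general convex sets. For $t=2$, the extremal configurations of points and lines show that Theorem~\ref{thm:zar} is tight up to the $\eps$.

\paragraph*{Algorithmic Applications}
The two applications in~\cite{GIMS} now extend from halfplanes to all semialgebraic ranges. In both corollaries the range family and $\lambda$ are fixed.

\begin{definition}[Hitting ranges with sets]
We are given a family $\C$, finitely many ranges, and the containment relation between them. The task is to find a smallest subfamily of $\C$ that has a member inside each of the given ranges.
\end{definition}

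\begin{corollary}
For planar convex sets of ply at most $\lambda$, and for pairwise disjoint path-connected planar sets, this problem has a polynomial-time $O(\log(2\tau))$-approximation algorithm, where $\tau$ is the optimum.
\end{corollary}

\begin{proof}
Br\"onnimann and Goodrich~\cite{BG} achieve this ratio for all hypergraphs of bounded VC-dimension. Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:connected}.
\end{proof}

For approximate range counting, let $r(a,\C)$ be the fraction of the members of $\C$ that lie in $R_a$. Bounded VC-dimension gives a subfamily of size $O(\eps^{-2})$ that preserves all these fractions up to $\eps$. Knowing the exponent gives a smaller one.

\begin{corollary}
Fix $\eta>0$. For $0<\eps<1$, every finite family $\C$ of planar convex sets of ply at most $\lambda$ has a subfamily $\C'$ of size $O(\eps^{-2t/(t+1)-\eta})$ such that $|r(a,\C)-r(a,\C')|\le\eps$ for all $a$.
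\end{corollary}

\begin{proof}
A hypergraph with shatter function $O(k^d)$, for a real $d>1$, has such subsets of size $O(\eps^{-2d/(d+1)})$, see~\cite{MWW,Mat95}. Passing to a subfamily does not increase the ply, so Theorem~\ref{thm:main} allows us to take $d=t+\eta$.
\end{proof}

\paragraph*{Structure}
Section~\ref{sec:lower} contains the constructions for Theorems~\ref{thm:lower} and~\ref{thm:connected}. Section~\ref{sec:connected} gives the upper bound of Theorem~\ref{thm:connected}. In Section~\ref{sec:polygons} we replace convex sets by polygons with few vertices, and in Section~\ref{sec:ply} we deduce Theorem~\ref{thm:main}. Theorem~\ref{thm:zar} is proved in Section~\ref{sec:zar}.

\section{Lower bounds}\label{sec:lower}

The first construction places several copies of the shattered family of~\cite{GIMS} side by side.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R_a=\{(a_1,a_1^2),\dots,(a_t,a_t^2)\}$, and write $[q]=\{1,\dots,q\}$. For $g\in[q]$ and nonempty $I\subseteq[\lambda]$, choose distinct points $p_{g,I}$ on the parabola $y=x^2$ with $g<x<g+1$. For $j\in[\lambda]$ put
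\[
C_{g,j}=\operatorname{conv}\{p_{g,I}\mid j\in I\}.
\]
Sets with different $g$ lie in disjoint vertical strips, so the ply is at most $\lambda$. The points are in convex position, so $p_{g,I}$ lies exactly in the sets $C_{g,j}$ with $j\in I$. Choosing $t$ of the points from $t$ different strips gives
\[
\binom qt(2^\lambda-1)^t\ge (q/t)^t\,2^{t(\lambda-1)}
\]
different hyperedges.
\end{proof}

Without convexity, one parameter can do the work of many.

\begin{proof}[Proof of the second part of Theorem~\ref{thm:connected}]
Let $R_a=\{(a,1),\dots,(a,k)\}$, and assume $q\ge2$. For $j\in[k]$, let $g_j\colon[0,q^k-1]\to[0,q-1]$ be the piecewise linear function whose value at an integer is its $j$-th digit in base $q$. For $0\le i<q$, let $C_{j,i}$ be the graph of
\[
x\mapsto j+\frac{i-g_j(x)}{3q}.
\]
Curves with the same $j$ are vertical translates of each other, and they stay within distance $1/3$ of the line $y=j$. Hence all $kq$ curves are disjoint. For an integer $0\le a<q^k$, the range $R_a$ meets $C_{j,i}$ exactly when the $j$-th digit of $a$ is $i$. These $q^k$ ranges give different hyperedges.
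\end{proof}

\section{Disjoint connected sets in the plane}\label{sec:connected}

We will use two standard facts; see~\cite[Chapter~5]{BPR} for the underlying results on semialgebraic sets.

\begin{itemize}
\item[(F1)] Any finitely many points of a connected semialgebraic set lie in a compact connected semialgebraic subset of it. Indeed, they can be joined by semialgebraic paths.
\item[(F2)] Take finitely many pairwise disjoint compact connected semialgebraic sets in the plane. Join some pairs by polygonal arcs whose relative interiors avoid the sets and each other. Then the resulting graph is planar. Indeed, it is a minor of the $1$-skeleton of a triangulation adapted to the sets and the arcs.
\end{itemize}

The following lemma is a form of Sinden's observation on intersection graphs of curves~\cite{Sinden}.

\begin{lemma}[Planarity]\label{lem:planar}
Let $\sigma_1,\dots,\sigma_M$ be pairwise disjoint connected semialgebraic sets in the plane, and let $\C$ be a family of pairwise disjoint path-connected sets. Join $\sigma_i$ and $\sigma_j$ if some member of $\C$ meets these two and none of the others. This graph is planar.
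\end{lemma}

\begin{proof}
For every edge, choose a path from $\sigma_i$ to $\sigma_j$ inside the corresponding member of $\C$. Different edges use different members, so the paths are disjoint. By (F1), we may replace each $\sigma_i$ by a compact connected semialgebraic subset that contains the endpoints lying in $\sigma_i$. Now each path has positive distance from the other paths and from all the sets except the two that it joins. We may therefore make the paths polygonal. Shorten each to a minimal arc between its two sets, and apply (F2).
\end{proof}

Given $m$ ranges, classify the points of the plane by the ranges that contain them. We call the connected components of the classes \emph{regions}. They are semialgebraic, and by Theorem~\ref{thm:warren} there are $O(m^2)$ of them. The regions met by a set determine the ranges met by it.

\begin{proof}[Proof of the first part of Theorem~\ref{thm:connected}]
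Suppose that $2^m$ members of $\C$ are shattered, and label them by the subsets of $[m]$. For each $i\in[m]$, choose a range that meets exactly those of them whose label contains $i$. These ranges define $M=O(m^2)$ regions, and our $2^m$ sets meet pairwise different collections of regions.

View these collections as the hyperedges of a hypergraph on the regions. It has VC-dimension at most $4$, since five shattered regions would make $K_5$ planar by Lemma~\ref{lem:planar}. By the Sauer--Shelah lemma it has $O(M^4)$ hyperedges. Thus $2^m=O(m^8)$, which bounds $m$.
\end{proof}

\section{Polygons}\label{sec:polygons}

By a \emph{polygon} we mean the convex hull of a nonempty finite set, so points and segments are included. The next lemma is the geometric core of Theorem~\ref{thm:main}. What matters is that the number of vertices does not depend on $M$, and that the number of exceptions does not depend on $|\C|$.

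\begin{lemma}[Polygon lemma]\label{lem:polygon}
Let $\sigma_1,\dots,\sigma_M$ be pairwise disjoint connected semialgebraic sets in the plane. Let $\C$ be a finite family of convex sets of ply at most $\lambda$. Then all but at most $400\lambda M^{17}$ members $C\in\C$ contain a polygon with at most $16$ vertices that meets every $\sigma_i$ met by $C$.
\end{lemma}

We say that a set $\sigma$ \emph{touches} a polygon $Q$ if $\sigma\cap Q$ is a single vertex of $Q$. We call this vertex the \emph{contact point}. Three disjoint polygons cannot all be touched by three disjoint compact connected semialgebraic sets, as this would give a plane drawing of $K_{3,3}$. We first prove a version of this statement in which the polygons may overlap in pairs.

\begin{lemma}\label{lem:five}
Let $\sigma_1,\dots,\sigma_{17}$ be pairwise disjoint compact connected semialgebraic sets. Suppose that each of them touches each of the two-dimensional polygons $Q_1,\dots,Q_5$. Then three of the polygons have a common point, or a contact point of one polygon lies in another.
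\end{lemma}

\begin{proof}
Assume that neither happens. We call each nonempty intersection $Q_i\cap Q_j$, $i\neq j$, a \emph{hub}. If a polygon meets no other, we also declare one of its interior points to be a hub. With $r$ such polygons there are at most $\binom{5-r}{2}+r\le10$ hubs. By our assumptions, the hubs are pairwise disjoint and avoid all the sets $\sigma_l$. Every hub is contained in one or two of the polygons and misses the rest.

Let $H_i\ne\emptyset$ be the union of the hubs in $Q_i$. From each of the $17$ contact points $p$ of $Q_i$, draw a segment to a point $h$ of $H_i$ nearest to $p$. The relative interior of this segment lies in $Q_i\setminus H_i$, so it avoids all hubs and all other polygons. It contains no vertex of $Q_i$, so it also avoids every $\sigma_l$.

Two segments $ph$ and $p'h'$ in the same polygon have disjoint relative interiors. To see this, let $z$ lie in both. By the triangle inequality, $h$ is the unique point of $H_i$ nearest to $z$. The same holds for $h'$, so $h=h'$. Then $p$ and $p'$ lie on one ray from $h$, and one of them is interior to the segment of the other. This is impossible for a vertex of $Q_i$.

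By (F2), the segments define a planar bipartite graph between the sets $\sigma_l$ and the hubs. Each $\sigma_l$ has one segment in each of the five polygons, and a hub lies in at most two polygons. Hence $\sigma_l$ has at least three different neighbours. We obtain a simple planar bipartite graph with at most $27$ vertices and at least $51$ edges. Euler's formula allows at most $2\cdot27-4=50$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polygon}]
Choose a point in every nonempty intersection $C\cap\sigma_i$. By (F1), we may replace each $\sigma_i$ by a compact connected semialgebraic subset containing its chosen points. This subset meets the same members of $\C$, so it suffices to prove the lemma for compact $\sigma_i$. Members that meet no $\sigma_i$ satisfy the conclusion trivially, and we ignore them.

For $C\in\C$, consider the compact convex subsets of $C$ that meet every $\sigma_i$ met by $C$. The convex hull of the points chosen for $C$ is one of them. By compactness, the intersection of a chain of such sets is again such a set. So there is an inclusion-minimal one, $Q=Q(C)$. By minimality, $Q$ is the convex hull of one point from each nonempty $Q\cap\sigma_i$. In particular it is a polygon.

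Suppose that $Q$ has at least $17$ vertices, and let $p$ be one of them. Take a linear function $\ell$ that attains its maximum on $Q$ only at $p$. For every integer $j\ge1$, the set $Q\cap\{\ell\le\ell(p)-1/j\}$ misses some $\sigma_i$ that meets $Q$. The same $\sigma_i$ occurs for infinitely many $j$, and it satisfies $\sigma_i\cap Q=\{p\}$. Thus every vertex is a contact point, and different vertices belong to different sets $\sigma_i$. We assign to $C$ a collection of $17$ sets $\sigma_i$ that touch $Q(C)$.

It remains to show that no collection is assigned to $k>400\lambda$ members. Otherwise, choose five different ones among these members uniformly at random, and consider their polygons. Each of the $17$ contact points of a polygon lies in at most $\lambda-1$ other polygons. So the probability that a contact point of one chosen polygon lies in another is at most
\[
20\cdot17\cdot\frac{\lambda-1}{k-1}\le \frac{340\lambda}{k}.
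\]

We count triples with a common point as in the usual proof of the fractional Helly theorem~\cite[Section~8.1]{Mat02}. The lexicographically smallest common point of three compact convex sets in the plane is the lexicographically smallest common point of two of them. Hence there are at most $\binom k2\max(\lambda-2,0)\le\frac{3\lambda}{k}\binom k3$ such triples. The probability that three of the five polygons have a common point is therefore at most $30\lambda/k$.

As $370\lambda/k<1$, some choice of five polygons avoids both events. This contradicts Lemma~\ref{lem:five}.
\end{proof}

\section{Convex sets of bounded ply}\label{sec:ply}

Fix a range family $R$ with $t$ parameters and complexity $s$. We say that a planar set $C$ \emph{crosses} a set $B\subseteq\R^t$ if there are $a,b\in B$ such that $C$ meets $R_a$ and misses $R_b$.

\begin{lemma}[Partition lemma]\label{lem:partition}
There is a constant $c=c(t,s)\ge2$ such that the following holds. Let $\C$ be a finite family of planar convex sets of ply at most $\lambda$, let $A\subset\R^t$ be finite, and let $D\ge2$ be an integer. Then $A$ has a partition into at most $cD^t$ parts such that
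\begin{itemize}
\item[(a)] every part is a singleton or has at most $c|A|/D^t$ elements, and
\item[(b)] apart from at most $\lambda D^c$ exceptions, every member of $\C$ crosses at most $cD^{t-1}$ parts.
\end{itemize}
\end{lemma}

The proof uses the following known results. We write $Z(f)$ for the real zero set of a polynomial $f$.

\begin{itemize}
\item[(T1)] For every finite $A\subset\R^t$ and every $D\ge1$, there is a nonzero polynomial $f$ of degree at most $D$ such that $\R^t\setminus Z(f)$ has $O(D^t)$ connected components, each containing $O(|A|/D^t)$ points of $A$. This is the partitioning theorem of Guth and Katz~\cite{GK}.
\item[(T2)] If $\deg f\le D$ and $g$ is a nonzero polynomial of bounded degree, then $Z(g)$ meets $O(D^{t-1})$ components of $\R^t\setminus Z(f)$. See~\cite{BB} or~\cite[Theorem~A.2]{ST}.
\item[(T3)] Given a bounded number of polynomials of degree $O(D)$ on $\R^t\times\R^2$, with $D\ge2$, this space has a partition into $D^{O(1)}$ connected semialgebraic cells on which all the polynomials have constant sign, and such that the projections of any two cells to $\R^2$ are equal or disjoint. This is a cylindrical algebraic decomposition with the planar coordinates taken first~\cite[Chapter~11]{BPR}.
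\end{itemize}

We also need that few points of $A$ lie on $Z(f)$. As in~\cite{AMS}, we arrange this by a perturbation.

\begin{lemma}[General position]\label{lem:generic}
Let $\C$ be a finite family of convex sets and let $A\subset\R^t$ be finite. Without changing the intersection graph, we can replace every $C\in\C$ by a polygon inside it, $R$ by a range family with $t$ parameters and complexity $4s$, and $A$ by a set with the following property. For every $D$, each nonzero polynomial of degree at most $D$ vanishes on fewer than $\binom{D+t}{t}$ of its points.
\end{lemma}

\begin{proof}
For every adjacent pair $C,a$, choose a point $w\in C\cap R_a$, and call $(a,w)$ a witness. Replace $C$ by the convex hull of its chosen points, or by any one of its points if none was chosen. This preserves the graph.

Let $g_1,\dots,g_s$ be the polynomials defining $R$, and let $\Sigma\subseteq\{-1,0,1\}^s$ be the set of sign vectors that make up $R$. Choose $\eta>0$ smaller than every nonzero value $|g_i(a,w)|$ at a witness. For $\delta\ge0$, let $R^\delta$ be the set of points at which, for some $e\in\Sigma$,
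\[
e_ig_i\ge\eta\ \text{ whenever }e_i\neq0,\qquad |g_i|\le\delta\ \text{ whenever }e_i=0 .
\]
The sets $R^\delta$ are closed and have complexity $4s$. As $\delta$ decreases to $0$, they decrease to $R^0\subseteq R$.

If $C$ and $a$ are not adjacent, then the compact set $\{a\}\times C$ misses $R^0$. Hence it misses $R^\delta$ for all small $\delta>0$. Fix one $\delta>0$ that works for all such pairs. Every witness is an interior point of $R^\delta$. So $R^\delta$ gives the same graph as $R$, and it still does after any small enough perturbation of $A$.

Perturb $A$ so that all coordinates of its points are algebraically independent over $\mathbb Q$. Evaluating the $\binom{D+t}{t}$ monomials of degree at most $D$ at equally many points gives a square matrix. Its determinant is a nonzero integer polynomial in the coordinates. Hence the matrix is invertible for distinct points of $A$, which is the required property.
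\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Whether a member crosses a subset of $A$ depends only on the intersection graph, and shrinking the sets does not increase the ply. So we may first apply Lemma~\ref{lem:generic}. Take $f$ from (T1). The parts are the nonempty sets $A\cap U$, where $U$ is a component of $\R^t\setminus Z(f)$, and one singleton for each of the $O(D^t)$ points of $A\cap Z(f)$. This gives the bound on the number of parts and (a). Singletons are never crossed.

Apply (T3) to $f$ and the polynomials defining $R$. The projections of the cells partition the plane into connected semialgebraic sets $\sigma_1,\dots,\sigma_M$, with $M=D^{O(1)}$. By Lemma~\ref{lem:polygon}, all but $\lambda D^{O(1)}$ members $C$ contain a polygon $Q$ with at most $16$ vertices that meets the same sets $\sigma_i$. Fix such a $C$, and put
\[
W=\{a\in\R^t\mid R_a\cap Q\ne\emptyset\}.
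\]
By quantifier elimination, $W$ is defined by a bounded number of polynomials of bounded degree, with bounds depending only on $t$ and $s$. Let $g$ be the product of those that are not identically zero. Then the boundary of $W$ lies in $Z(g)$.

We claim that if $C$ crosses $A\cap U$, then $U$ meets $Z(g)$. Let $a,b\in U$ be such that $C$ meets $R_a$ and misses $R_b$. Since $Q\subseteq C$, we have $b\notin W$. Choose $p\in C\cap R_a$, and let $\Gamma$ be the cell containing $(a,p)$. The polynomials defining $R$ have constant sign on $\Gamma$, so $\Gamma\subseteq R$. Moreover, $\Gamma$ is connected and $f$ does not vanish on it, so $\Gamma\subseteq U\times\R^2$.

The projection of $\Gamma$ is one of the sets $\sigma_i$, and it meets $C$ at $p$. It therefore contains a point $p'\in Q$. Choose $a'$ with $(a',p')\in\Gamma$. Then $a'\in U$ and $p'\in R_{a'}$, so $a'\in W$. The point $a'$ need not belong to $A$, but this does not matter. The connected set $U$ contains $a'\in W$ and $b\notin W$, so it meets the boundary of $W$. This proves the claim, and (b) follows from (T2).
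\end{proof}

For Theorem~\ref{thm:main} we only need one good part.

\begin{lemma}\label{lem:part}
In the setting of Lemma~\ref{lem:partition}, let $|\C|\le n$ and $A\neq\emptyset$. Then some subset $B\subseteq A$ with $|B|\ge|A|/(2cD^t)$ is crossed by at most $2c^2n/D+\lambda D^c$ members of $\C$.
\end{lemma}

\begin{proof}
If $|A|<D^t$, take a singleton. Otherwise every part has at most $c|A|/D^t$ elements. The parts with fewer than $|A|/(2cD^t)$ elements cover at most half of $A$, so there are at least $D^t/(2c)$ other parts. The members that are not exceptional account for at most $cnD^{t-1}$ crossings. Hence one of these other parts is crossed by at most $2c^2n/D$ such members.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F(y)$ be the largest number of hyperedges in the intersection hypergraph of at most $y$ convex sets of ply at most $\lambda$. Take an extremal family, and let $A$ contain one parameter for each hyperedge. The elements of the set $B$ from Lemma~\ref{lem:part} give different hyperedges, and these can differ only in members that cross $B$. Therefore, for every integer $D\ge2$,
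\begin{equation}\label{eq:rec}
F(y)\le 2cD^t\,F\big(2c^2y/D+\lambda D^c\big).
\end{equation}

For $x\ge1$ put $G(x)=F(\lambda x)/x^t$. Let
\[
D=\lfloor x^{1/(c+1)}\rfloor,\qquad \beta=2c^2+1,\qquad x'=\beta x/D .
\]
There is a constant $x_0$ such that $x\ge x_0$ implies $D\ge2$ and $1\le x'\le x^{1-1/(2c+2)}$. Since $D^c\le x/D$, inequality~\eqref{eq:rec} gives
\[
G(x)\le 2c\beta^t\,G(x')\qquad\text{for }x\ge x_0 .
\]
For $1\le x<x_0$ we have $G(x)\le2^{\lambda x_0}$. Starting from $x=n/\lambda$, we reach this range after $O(\log\log(4x))$ steps. Hence $G(x)\le2^{O(\lambda)}\log^{O(1)}(2x)$, which is the bound on the number of hyperedges.

If $\lambda x$ members are shattered, where $x\ge1$, then this bound applied to them gives $\lambda x\le O(\lambda)+O(\log(2x))$. Thus $x=O(1)$.
\end{proof}

Lemma~\ref{lem:part} also extends the theorem on homogeneous pairs in semialgebraic graphs of Alon, Pach, Pinchasi, Radoi\v{c}i\'c and Sharir~\cite{APPRS} to our setting.

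\begin{corollary}
There is a constant $K'=K'(t,s)$ such that the following holds. Given $n\ge K'\lambda$ planar convex sets of ply at most $\lambda$ and $m\ge1$ ranges, we can choose at least $n/4$ of the sets and at least $m/K'$ of the ranges so that either every chosen set meets every chosen range, or none meets any.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:part} with $D=\lceil8c^2\rceil$. If $n\ge4\lambda D^c$, then at least $n/2$ sets do not cross $B$. Each of them meets all the ranges given by $B$ or none. Keep the larger class.
\end{proof}

\section{Number of intersections}\label{sec:zar}

In this section the convex sets are pairwise disjoint, and constants may also depend on $u$ and $\eps$. As in~\cite{FPSSZ}, we prove a weak bound and then amplify it by partitioning.

\begin{lemma}\label{lem:weak}
Under the assumptions of Theorem~\ref{thm:zar}, the intersection graph has $O(n+m^2)$ edges.
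\end{lemma}

We first treat the sets that meet exactly $u$ ranges. The argument uses the sampling method of Clarkson and Shor~\cite{CS}, in the spirit of~\cite{BPRote,ADEP}.

\begin{lemma}\label{lem:shallow}
Let $\C$ be a family of pairwise disjoint convex sets and let $|A|=m$. In their intersection graph, only $O(m^2)$ subsets of $A$ of size $u$ occur as the neighbourhood of a member of $\C$.
\end{lemma}

\begin{proof}
For each such subset $Y$, choose a member with neighbourhood $Y$. Inside it, choose a polygon $Q_Y$ with at most $u$ vertices that meets the same ranges. These polygons are pairwise disjoint.

Consider the $M=O(m^2)$ regions defined by the ranges. By Theorem~\ref{thm:warren}, the $u$ ranges that meet $Q_Y$ divide it into a bounded number of connected pieces. The other ranges miss $Q_Y$. So $Q_Y$ meets at most $b$ regions, for a constant $b$. Let $H$ be the graph on the regions in which two are adjacent if some $Q_Y$ meets both. The regions met by $Q_Y$ form a clique of $H$, and this clique determines $Y$.

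Take any $M'$ regions, and keep each of them independently with probability $1/2$. Consider an edge of $H$ between two of the $M'$ regions, given by a polygon $Q_Y$. With probability at least $2^{-b}$, its two ends are kept and no other kept region meets $Q_Y$. By Lemma~\ref{lem:planar}, at most $3M'$ edges have this property at the same time. So the $M'$ regions span at most $3\cdot2^bM'$ edges.

Thus every subgraph of $H$ has a vertex of degree at most $6\cdot2^b$. Deleting such vertices one at a time shows that $H$ has at most $2^{6\cdot2^b}M=O(m^2)$ nonempty cliques.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
The members of degree less than $u$ contribute at most $un$ edges. For $u\le k\le m$, let $n_k$ be the number of members whose degree $\Delta$ satisfies $k\le\Delta<2k$. Form $A'\subseteq A$ by keeping each element independently with probability $1/k$. Such a member has exactly $u$ neighbours in $A'$ with probability
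\[
\binom{\Delta}{u}k^{-u}(1-1/k)^{\Delta-u}\ge \frac{u^{-u}}{16}.
\]
As there is no $K_{u,u}$, fewer than $u$ members share the same $u$ neighbours. By Lemma~\ref{lem:shallow}, only $O(|A'|^2)$ members have exactly $u$ neighbours in $A'$. The expectation of $|A'|^2$ is at most $(m/k)^2+m/k\le2(m/k)^2$. Hence $n_k=O(m^2/k^2)$. Summing $2kn_k$ over $k=u,2u,4u,\dots$ gives $O(m^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zar}]
The elements of $A$ of degree less than $u$ contribute at most $um$ edges, so we may assume that there are none. Then fewer than $u$ elements of $A$ give the same hyperedge, and Theorem~\ref{thm:main} yields
\begin{equation}\label{eq:m}
m=O\big(n^t\log^K(2n)\big).
\end{equation}
By Lemma~\ref{lem:weak}, we may also assume that $n<m^2$.

Apply Lemma~\ref{lem:partition} with $\lambda=1$ and a constant $D\ge2$ so large that $c\le D^{\eps/2}$. The exceptional members have at most $D^cm$ edges. The parts with fewer than $u$ elements have at most $cD^tun$ edges. For every other part, fewer than $u$ members are adjacent to all its elements, and this accounts for at most $um$ edges in total. So far we have counted $O(n+m)$ edges.

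Every remaining edge belongs to a subproblem formed by a part with at least $u$ elements and the non-exceptional members that cross it. We repeat the step in each subproblem. After $j$ rounds, the sizes $n_v$ and $m_v$ of the subproblems satisfy
\[
\sum_v n_v\le(cD^{t-1})^jn,\qquad \sum_v m_v\le m,\qquad m_v\le(c/D^t)^jm .
\]
At this point we apply Lemma~\ref{lem:weak} to each subproblem. Together with the edges counted in the $j$ rounds, the total is
\begin{equation}\label{eq:total}
O\big(c^jD^{j(t-1)}n+c^jD^{-jt}m^2+jm\big).
\end{equation}

Let $j$ be the smallest integer with $D^{j(2t-1)}\ge m^2/n$. Then $D^j=\Theta\big((m^2/n)^{1/(2t-1)}\big)$. In particular $c^j\le D^{j\eps/2}=O(m^\eps)$ and $j=O(\log m)$. The first two terms of~\eqref{eq:total} are therefore
\[
O\Big(n^{\frac{t}{2t-1}}\,m^{\frac{2t-2}{2t-1}+\eps}\Big).
\]
By~\eqref{eq:m} and $n<m^2$, we have $m^{1/(2t-1)}=O\big(n^{t/(2t-1)}\log^Km\big)$. So the term $jm$ obeys the same bound.
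\end{proof}

\section{Open questions}

We do not know whether the logarithmic factor in Theorem~\ref{thm:main} is needed. It appears because the polygons are chosen anew in each step of the recursion, and each step loses a constant factor. Do $n$ pairwise disjoint convex sets always give $O(n^t)$ hyperedges? Similarly, can the $\eps$ be removed from Theorem~\ref{thm:zar}?

By the construction in~\cite{GIMS}, bounded ply does not bound the VC-dimension in $\R^d$ for $d\ge3$. A point of the plane has codimension two, and in that construction a flat of codimension two meets almost all of the sets. This suggests a different notion of ply: the largest number of sets met by a variety of dimension $d-2$ whose degree is at most a large constant, depending on the range family and on $\eps$. If this number is bounded, does a range family with $t$ parameters give $O(n^{t+\eps})$ hyperedges on $n$ convex sets in $\R^d$? The missing ingredient is a higher-dimensional version of Lemma~\ref{lem:polygon}.

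\end{document}
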